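# Row-Column Sparse Deblurring: The Smooth Reformulation by Completing a Square

Claude

*Autonomous unpublished manuscript*

**Abstract**—The blind deblurring method of Tofighi, Li and Monga minimizes the sum of a nuclear norm and a row-sparsity norm under linear constraints. Their main theorem replaces this program by a smooth one in two thin factors and a vector of weights. Its proof passes through dual norms, semidefinite duality and the factorization of a large block matrix. We derive the theorem from one identity: the smooth objective equals twice the nonsmooth objective plus a sum of squares, and the squares can be made to vanish together. The only tool is the singular value decomposition (SVD), and the rank hypothesis is needed for one minimizer instead of all of them. We also give a short proof of the accompanying convergence theorem, with an explicit geometric rate.

## I. Introduction

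A blurred image depends bilinearly on the sharp image and the blur kernel, and therefore linearly on their outer product. Ahmed *et al.* [2] used this observation to treat blind deconvolution by nuclear norm minimization when both supports are known. Tofighi *et al.* [1] added penalties on rows and columns in order to estimate the supports as well. Their method, called BD-RCS, is computationally practical because of [1, Theorem 1], which trades the large nonsmooth program for a small smooth one.

**Related Works:** Reformulations of this kind have been justified in two ways. The first uses semidefinite programming. Recht *et al.* [3] handled the nuclear norm by combining its semidefinite description with the factorization of Burer and Monteiro [4]. The proof in [1] extends this argument with an additional block for every row.

The second uses a variational formula for each norm. For the nuclear norm, the formula appears in Srebro *et al.* [5], and Udell *et al.* [6] prove the resulting equivalence of optimization problems. For sums of Euclidean norms, it is the basis of reweighted least squares; see Bach *et al.* [7]. Poon and Peyré [8, App. D] use both formulas in one problem. Combining them gives the shortest route to the theorem that we know from the literature. The lower bound they produce also occurs in the convergence analysis of [1], although it is not used there to prove the main theorem.

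**Motivation and Contributions:** Instead of estimating the difference between the two objectives, we compute it. The resulting identity gives the lower bound, its attainment and the description of all solutions at once. The idea behind it is classical: its matrix term is the residual of the orthogonal Procrustes problem solved by Schönemann [9].

We also shorten the convergence analysis of [1], using two known ideas. One is the perturbation of rank-deficient factors along a null vector, which goes back to Burer and Monteiro [4], [10]; for factors of full size, see [11], [12]. The other is the telescoping bound on multipliers in Grapiglia and Yuan [13, Lemma 2.5]. All citations serve as credit only, and no proof below depends on them.

## II. Proposed Approach

### A. Formulation of the Two Problems

Let $\mathcal A:\mathbb R^{K\times N}\to\mathbb C^L$ be linear, let $\mathbf y$ lie in its range, and let $\lambda>0$. We write $\mathbf x_i$ for the $i$-th row of $\mathbf X$ and $\|\mathbf X\|_*$ for the sum of its singular values. The convex program of [1] is

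$$
\min_{\mathbf X}\ f(\mathbf X):=\|\mathbf X\|_*+\lambda\sum_{i=1}^K\|\mathbf x_i\|_2
\quad\text{s.t.}\quad \mathcal A(\mathbf X)=\mathbf y. \tag{1}
$$

Denote its optimal value by $f^*$. For $\mathbf Z\in\mathbb R^{K\times r}$, $\mathbf H\in\mathbb R^{N\times r}$ and $\mathbf w\in[0,\infty)^K$, put $\mathbf X=\mathbf Z\mathbf H^T$ and

$$
F(\mathbf Z,\mathbf H,\mathbf w):=\|\mathbf Z\|_F^2+\|\mathbf H\|_F^2+\sum_{i=1}^K\left(w_i+\lambda^2\frac{\|\mathbf x_i\|_2^2}{w_i}\right).
$$

As usual, $a^2/0$ means $0$ if $a=0$ and $+\infty$ otherwise. The factored program is

$$
\inf_{\mathbf Z,\mathbf H,\mathbf w}\ F(\mathbf Z,\mathbf H,\mathbf w)
\quad\text{s.t.}\quad \mathcal A(\mathbf Z\mathbf H^T)=\mathbf y. \tag{2}
$$

### B. Equivalence of the Two Problems

**Theorem 1.** *Suppose that some minimizer of (1) has rank at most $r$. Then (2) attains its infimum, which is $2f^*$. The products $\mathbf Z\mathbf H^T$ of its solutions are exactly the minimizers of (1) of rank at most $r$.*

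*If the weights are required to be strictly positive, the infimum is unchanged. Along any minimizing sequence the products are then bounded, and all their cluster points minimize (1).*

The hypothesis in [1] is that *every* minimizer has rank at most $r$. In that case Theorem 1 says that solving (2) and multiplying the factors yields precisely the solution set of (1). The proof is in Section V.

**Remark:** The rank hypothesis cannot be weakened further, since $\operatorname{rank}(\mathbf Z\mathbf H^T)\le r$. We treat both conventions for the weights because a zero row in an optimal product forces a zero weight. The column-sparse program of [1] is covered by transposition. The proof also applies unchanged to the noisy constraint $\|\mathcal A(\mathbf X)-\mathbf y\|_2\le\epsilon$.

### C. The Optimization Algorithm

Regard $\mathbb C^L$ as a real inner product space. Fix $\sigma_0,\varepsilon_0>0$, $\rho>1$ and initial factors $\mathbf Z^0,\mathbf H^0$. Put $\boldsymbol\alpha^0=\mathbf 0$, $\sigma_k=\sigma_0\rho^k$ and $\mathbf X^k=\mathbf Z^k(\mathbf H^k)^T$. Algorithm 1 of [1] repeats the following steps for $k=0,1,\dots$

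1. Set $w_i^k=\lambda\|\mathbf x_i^k\|_2+\varepsilon_0/(k+1)^2$.
2. Find a local minimizer $(\mathbf Z^{k+1},\mathbf H^{k+1})$ of
$$
\mathcal L_k(\mathbf Z,\mathbf H):=F(\mathbf Z,\mathbf H,\mathbf w^k)-2\langle\boldsymbol\alpha^k,\mathcal A(\mathbf Z\mathbf H^T)-\mathbf y\rangle+\sigma_k\|\mathcal A(\mathbf Z\mathbf H^T)-\mathbf y\|_2^2 .
$$
3. Set $\boldsymbol\alpha^{k+1}=\boldsymbol\alpha^k-\sigma_k(\mathcal A(\mathbf X^{k+1})-\mathbf y)$.

Its convergence is the second theorem of [1]. We treat it in Section VI, which is not needed for Theorem 1.

## III. Comparison with Earlier Proofs

The proof in [1] computes the dual of the row norm and expresses $f$ as a semidefinite program with $K+1$ blocks. It then dualizes this program, factors a matrix of order $2K+(K+1)N$, and eliminates $K$ auxiliary matrices by solving least-norm problems. None of these steps occurs in our proof.

The route through variational formulas is much closer to ours. Written out with a thin SVD $\mathbf X=\mathbf U\mathbf S\mathbf V^T$, it uses the chain

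$$
\|\mathbf X\|_*\le\|\mathbf U^T\mathbf Z\|_F\|\mathbf V^T\mathbf H\|_F\le\|\mathbf Z\|_F\|\mathbf H\|_F\le\tfrac12\left(\|\mathbf Z\|_F^2+\|\mathbf H\|_F^2\right).
$$

It also needs the arithmetic-geometric mean inequality for the rows, and an evaluation of $F$ at a suitable point. By keeping all the singular vectors, we make $\mathbf U^T$ and $\mathbf V^T$ preserve norms. The four inequalities then reduce to the nonnegativity of a sum of squares, whose equality case is visible. This saving is modest compared with the saving over [1].

## IV. Conclusion

The smooth reformulation used by BD-RCS amounts to completing a square in the singular bases of the product. The argument works one matrix at a time, so it requires neither duality nor any property of the blur operator.

## References

[1] M. Tofighi, Y. Li, and V. Monga, "Blind image deblurring using row-column sparse representations," *IEEE Signal Process. Lett.*, vol. 25, 2018; arXiv:1712.01937.

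[2] A. Ahmed, B. Recht, and J. Romberg, "Blind deconvolution using convex programming," *IEEE Trans. Inf. Theory*, vol. 60, pp. 1711–1732, 2014.

[3] B. Recht, M. Fazel, and P. A. Parrilo, "Guaranteed minimum-rank solutions of linear matrix equations via nuclear norm minimization," *SIAM Rev.*, vol. 52, pp. 471–501, 2010.

[4] S. Burer and R. D. C. Monteiro, "A nonlinear programming algorithm for solving semidefinite programs via low-rank factorization," *Math. Program.*, vol. 95, pp. 329–357, 2003.

[5] N. Srebro, J. Rennie, and T. Jaakkola, "Maximum-margin matrix factorization," in *NIPS*, 2004.

[6] M. Udell, C. Horn, R. Zadeh, and S. Boyd, "Generalized low rank models," arXiv:1410.0342.

[7] F. Bach, R. Jenatton, J. Mairal, and G. Obozinski, "Optimization with sparsity-inducing penalties," arXiv:1108.0775.

[8] C. Poon and G. Peyré, "Smooth over-parameterized solvers for non-smooth structured optimization," arXiv:2205.01385.

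[9] P. H. Schönemann, "A generalized solution of the orthogonal Procrustes problem," *Psychometrika*, vol. 31, pp. 1–10, 1966.

[10] S. Burer and R. D. C. Monteiro, "Local minima and convergence in low-rank semidefinite programming," *Math. Program.*, vol. 103, pp. 427–444, 2005.

[11] L. Ding and S. J. Wright, "On squared-variable formulations for nonlinear semidefinite programming," arXiv:2502.02099.

[12] W. Ouyang, T. K. Pong, and M.-C. Yue, "Burer-Monteiro factorizability of nuclear norm regularized optimization," arXiv:2505.00349.

[13] G. N. Grapiglia and Y. Yuan, "On the complexity of an augmented Lagrangian method for nonconvex optimization," arXiv:1906.05622.

## V. Equivalence by Completing a Square

*Proof of Theorem 1:* Fix $\mathbf X\in\mathbb R^{K\times N}$ and take a full SVD. Append zero columns to the smaller orthogonal factor until both have $n=\max(K,N)$ columns. This gives $\mathbf U=[\mathbf u_1\cdots\mathbf u_n]$ and $\mathbf V=[\mathbf v_1\cdots\mathbf v_n]$ with

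$$
\mathbf U\mathbf U^T=\mathbf I_K,\qquad \mathbf V\mathbf V^T=\mathbf I_N,\qquad \mathbf U^T\mathbf X\mathbf V=\operatorname{diag}(s_1,\dots,s_n),
$$

where $s_1\ge\dots\ge s_n$ are the singular values, padded with zeros.

Suppose $\mathbf Z\mathbf H^T=\mathbf X$. The matrices $\mathbf U^T\mathbf Z$ and $\mathbf V^T\mathbf H$ have the same Frobenius norms as $\mathbf Z$ and $\mathbf H$, and their inner product is $\operatorname{Tr}(\mathbf U^T\mathbf X\mathbf V)=\|\mathbf X\|_*$. Expanding the squares therefore verifies

$$
\boxed{\,F(\mathbf Z,\mathbf H,\mathbf w)=2f(\mathbf X)+\|\mathbf U^T\mathbf Z-\mathbf V^T\mathbf H\|_F^2+\sum_{i=1}^K\frac{(w_i-\lambda\|\mathbf x_i\|_2)^2}{w_i}\,} \tag{3}
$$

If $\operatorname{rank}\mathbf X\le r$, all the squares can be made zero. Take $w_i=\lambda\|\mathbf x_i\|_2$. Let the $j$-th columns of $\mathbf Z$ and $\mathbf H$ be $\sqrt{s_j}\,\mathbf u_j$ and $\sqrt{s_j}\,\mathbf v_j$ for $j\le\operatorname{rank}\mathbf X$, and zero otherwise. Then $\mathbf Z\mathbf H^T=\mathbf X$ and $\mathbf U^T\mathbf Z=\mathbf V^T\mathbf H$.

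By (3), every feasible triple satisfies

$$
F(\mathbf Z,\mathbf H,\mathbf w)\ge 2f(\mathbf Z\mathbf H^T)\ge 2f^*. \tag{4}
$$

Every minimizer of (1) of rank at most $r$ has a triple, just constructed, with $F=2f^*$. One such minimizer exists, so $2f^*$ is the minimum of (2). Conversely, if a feasible triple has $F=2f^*$, then (4) shows that its product, which has rank at most $r$, minimizes (1).

Finally, adding $\varepsilon>0$ to every weight raises $F$ by at most $K\varepsilon$, so positive weights give the same infimum. Along a minimizing sequence, (4) forces $f(\mathbf Z\mathbf H^T)\to f^*$. Since $f$ is continuous and $f\ge\|\cdot\|_F$, the products are bounded and their cluster points minimize (1). ∎

## VI. Convergence Analysis

We first show when the local minimizers in Step 2 are global.

**Proposition 1.** *Let $g:\mathbb R^{K\times N}\to\mathbb R$ be convex and differentiable, and let $(\mathbf Z,\mathbf H)$ be a local minimizer of*
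$$
\Phi(\mathbf Z,\mathbf H)=\|\mathbf Z\|_F^2+\|\mathbf H\|_F^2+2g(\mathbf Z\mathbf H^T).
$$
*If $r\ge\min(K,N)$ or $\operatorname{rank}\mathbf Z<r$, then it is a global minimizer.*

*Proof.* Put $\mathbf X=\mathbf Z\mathbf H^T$ and $\mathbf G=-\nabla g(\mathbf X)$. Stationarity gives $\mathbf Z=\mathbf G\mathbf H$ and $\mathbf H=\mathbf G^T\mathbf Z$. Hence $\mathbf Z$ and $\mathbf H$ have the same null space, and $\langle\mathbf G,\mathbf X\rangle=\|\mathbf Z\|_F^2=\|\mathbf H\|_F^2$.

We claim that $\mathbf G$ has spectral norm at most one. Suppose first that the common null space contains a unit vector $\mathbf q$. For unit vectors $\mathbf u,\mathbf v$, the pair $(\mathbf Z+t\mathbf u\mathbf q^T,\mathbf H+t\mathbf v\mathbf q^T)$ has product $\mathbf X+t^2\mathbf u\mathbf v^T$. It changes $\Phi$ by $2t^2(1-\mathbf u^T\mathbf G\mathbf v)+o(t^2)$, so $\mathbf u^T\mathbf G\mathbf v\le1$.

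Otherwise both factors have rank $r$. The hypothesis then forces $r=\min(K,N)$, so one factor is invertible. From $\mathbf Z=\mathbf G\mathbf G^T\mathbf Z$ and $\mathbf H=\mathbf G^T\mathbf G\mathbf H$ we get $\mathbf G\mathbf G^T=\mathbf I$ or $\mathbf G^T\mathbf G=\mathbf I$. This proves the claim.

For any $(\mathbf Z',\mathbf H')$, convexity gives $g(\mathbf Z'\mathbf H'^T)\ge g(\mathbf X)-\langle\mathbf G,\mathbf Z'\mathbf H'^T-\mathbf X\rangle$. Therefore

$$
\Phi(\mathbf Z',\mathbf H')-\Phi(\mathbf Z,\mathbf H)\ge\|\mathbf Z'\|_F^2+\|\mathbf H'\|_F^2-2\langle\mathbf Z',\mathbf G\mathbf H'\rangle\ge\|\mathbf Z'-\mathbf G\mathbf H'\|_F^2\ge0.\qquad∎
$$

As in [1], we now assume that, for some $\delta>0$,

$$
\|\mathcal A(\mathbf X)\|_2^2\ge\delta\|\mathbf X\|_F^2\quad\text{whenever }\operatorname{rank}\mathbf X\le2r. \tag{5}
$$

**Theorem 2.** *Assume (5), and let $\mathbf X^*$ be a minimizer of (1) of rank at most $r$. Suppose that $r\ge\min(K,N)$, or that each pair found in Step 2 has $\operatorname{rank}\mathbf Z^{k+1}<r$ or is a global minimizer of $\mathcal L_k$. Then $\mathbf X^k\to\mathbf X^*$. More precisely, with $C=2\|\mathbf X^*\|_*+\lambda^2\|\mathbf X^*\|_F^2/\varepsilon_0$,*

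$$
\|\mathbf X^{k+1}-\mathbf X^*\|_F\le 2\sqrt{\frac{C\rho}{\delta\sigma_0(\rho-1)}}\;(k+1)\,\rho^{-k/2}.
$$

*Proof.* The function $\mathcal L_k$ has the form of $\Phi$ with $g$ a convex quadratic. By Proposition 1, $(\mathbf Z^{k+1},\mathbf H^{k+1})$ minimizes it globally in every case. Compare this pair with the factors $\mathbf Z^*,\mathbf H^*$ of $\mathbf X^*$ constructed in Section V. By Step 3 and the feasibility of $\mathbf X^*$, the comparison reads

$$
F(\mathbf Z^{k+1},\mathbf H^{k+1},\mathbf w^k)+\frac{\|\boldsymbol\alpha^{k+1}\|_2^2-\|\boldsymbol\alpha^k\|_2^2}{\sigma_k}\le F(\mathbf Z^*,\mathbf H^*,\mathbf w^k).
$$

The first term is at least $\sum_iw_i^k$. The right side is at most $\sum_iw_i^k+C(k+1)^2$, because $w_i^k\ge\varepsilon_0/(k+1)^2$. Thus

$$
\|\boldsymbol\alpha^{k+1}\|_2^2-\|\boldsymbol\alpha^k\|_2^2\le C(k+1)^2\sigma_k .
$$

Summing from $\boldsymbol\alpha^0=\mathbf 0$ bounds both $\|\boldsymbol\alpha^k\|_2^2$ and $\|\boldsymbol\alpha^{k+1}\|_2^2$ by $C(k+1)^2\sigma_k\rho/(\rho-1)$. Since $\mathbf X^{k+1}-\mathbf X^*$ has rank at most $2r$, (5) and Step 3 give

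$$
\sqrt\delta\,\|\mathbf X^{k+1}-\mathbf X^*\|_F\le\frac{\|\boldsymbol\alpha^{k+1}-\boldsymbol\alpha^k\|_2}{\sigma_k}\le2(k+1)\sqrt{\frac{C\rho}{(\rho-1)\sigma_k}}.\qquad∎
$$

**Remark:** The convergence theorem of [1] gives no explicit threshold for $r$. It asks that $r$ be large enough for all factorizations to exist, and points to bounds of the type in [10]. Theorem 2 covers both readings:

- Every $K\times N$ matrix factors with $r$ columns exactly when $r\ge\min(K,N)$.
- Bounds of the type in [10] require $(r+1)(r+2)/2>d$, where $d$ is the number of independent real constraints. If $1\le r<\min(K,N)$, then (5) makes $\mathcal A$ injective on matrices supported in a fixed $(r+1)\times(r+1)$ block. Hence $d\ge(r+1)^2\ge(r+1)(r+2)/2$, so under (5) such a bound also forces $r\ge\min(K,N)$.

For smaller $r$, we make no claim about runs in which Step 2 returns a full-rank local minimizer that is not global. This restriction does not affect Theorem 1.
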